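# Privacy Differentiated Markets with Many Service Providers: A Limit Law and Conditions for Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Sankar asked whether an online market can sustain several free services that differ in privacy risk. They solved their game for two service providers (SPs) and observed instability numerically for three. This paper studies pure equilibria for all sufficiently large numbers of identical SPs in a covered market. Consumer types have a smooth positive density $f$, and privacy risk has a smooth effective cost $g$ with $g''>0$. The setting includes Hotelling's location-then-price game with quadratic transportation costs. Call the market *unbunched* if no two types prefer the same risk. We show that: (i) in an unbunched market, the risks advertised in every equilibrium have limiting density proportional to $(g'')^{2/3}(f\circ g')^{\beta}$, where $\beta=2/(1+4\sqrt3)$, and this density is socially optimal exactly when $f$ is constant; (ii) if $f$ is constant, as in the original model, and consumers do not all prefer the same risk, an equilibrium exists if and only if the market is unbunched; and (iii) an unbunched market has no equilibrium if $\max f/\min f\ge142$, but has one if this ratio is at most $100$, $f$ is log-concave, and its end values are within a factor of two.

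**Keywords:** free online services, privacy, market segmentation, Hotelling model, large oligopoly.

## I. Introduction

A free online service has no price to cut. It competes through the privacy risk it imposes and the quality of service (QoS) it returns. Huang and Sankar [1] modelled this as a game in which SPs announce risks, then choose QoS, and then divide the consumers. With three unequal SPs, their best response iterations failed to settle.

Three questions remain. When does a market with many SPs have an equilibrium? Which privacy levels does it offer? Are they the levels a planner would choose? The difficulty is that a change in one SP's risk changes the QoS of every rival, and that an SP may also jump over its rivals. We address these questions for large markets of identical SPs.

### A. Related Work

The game of [1] is a quality-then-price game, and such games are closely tied to Hotelling's [2]. For quadratic transportation costs, d'Aspremont *et al.* [3] solved the uniform duopoly. Anderson *et al.* [4] treated duopoly with log-concave consumer densities, building on the price equilibria of Caplin and Nalebuff [5]. With more firms and uniform consumers, Economides [6] and Vogel [7] studied the circle. Brenner [8] studied the interval, numerically for up to nine firms. Montes-Rojas [9] considered a refined equilibrium notion for a restricted class of non-uniform densities.

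More is known when prices are fixed. There, symmetric mixed equilibria approach the consumer distribution as the number of firms grows [10], [11]. Pure equilibria may fail to exist for non-uniform consumers, although approximate ones exist [12]. A planner facing quadratic costs follows the cube-root rule of Panter and Dite [13]. We know of no earlier limit law for the two-stage game, and of no existence or non-existence theorem for it with many firms and general non-uniform consumers.

### B. Our Contributions

Our results hold under the two modelling assumptions of Section II and for all sufficiently large numbers of SPs.

- Theorem 1 determines the spacing of SPs in every pure equilibrium of an unbunched market. For the Hotelling game the density of firms is proportional to $f^{0.252\ldots}$, whereas the planner's is proportional to $f^{1/3}$.
- Theorem 2 gives a necessary and sufficient condition for the market of [1] to have a pure equilibrium.
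- Theorem 3 shows that a concentration of consumer types is a second cause of instability. For symmetric log-concave densities it places the change from existence to non-existence between density ratios $100$ and $142$.

The main tool is a maximum principle for the first-stage conditions. It forces neighbouring gaps between SPs to be nearly equal away from the ends of the market, without assuming that they are close to begin with.

### C. Organization of the Paper

Section II describes the model. Section III states the limit law, and Section IV the results on stability. Section V concludes. All proofs are in the appendices.

## II. Problem Model and Game Formulation

### A. Market Model

There are $m$ SPs. As in [1], $SP_i$ chooses a risk $\varepsilon_i\in[0,\bar\varepsilon]$ and a QoS $v_i\ge0$, and earns $r\varepsilon_i+p-cv_i-c\lambda\varepsilon_i$ per consumer. A consumer of type $x\in[0,1]$ obtains utility $v_i+t(x-F_E(\varepsilon_i))\varepsilon_i$, where $F_E$ is the distribution function of risk tolerance. Put

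$$\alpha=\frac rc-\lambda,\qquad g(\varepsilon)=\varepsilon F_E(\varepsilon)-\frac{\alpha}{t}\varepsilon,\qquad P_i=\frac{p/c+\alpha\varepsilon_i-v_i}{t}.$$

We call $P_i$ the *margin*. Up to positive affine transformations, utilities and profits are

$$u_i(x)=x\varepsilon_i-g(\varepsilon_i)-P_i,\qquad \pi_i=P_in_i, \tag{1}$$

where $n_i$ is the market share. In [1] the type is a rank and is therefore uniform. We study (1) for a general type density $f$ and a general $g$. The case $g(\varepsilon)=\varepsilon^2/2$ on $[0,1]$ is the quadratic Hotelling game.

**Modelling Assumption 1.** The SPs are identical, every consumer chooses one SP, and ties are split equally. Margins lie in $[0,\bar P(\varepsilon_i)]$, where the ceiling $\bar P$ is bounded away from zero and may be infinite.

The constraint $v_i\ge0$ gives such a ceiling when $p/c+\alpha\varepsilon>0$ on $[0,\bar\varepsilon]$.

**Modelling Assumption 2.** The density $f$ is positive and $C^2$ on $[0,1]$. The function $g$ is $C^4$ with $g''>0$ on $[0,\bar\varepsilon]$.

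The *preferred risk* $y(x)$ of type $x$ maximizes $x\varepsilon-g(\varepsilon)$. Let $J=[\varepsilon_L,\varepsilon_R]$ be the range of $y$. The market is unbunched exactly when $g'(0)\le0$ and $g'(\bar\varepsilon)\ge1$. Otherwise a positive mass of consumers prefers $0$ or $\bar\varepsilon$.

### B. The Subgame Perfect Nash Equilibrium

The SPs choose risks simultaneously in stage 1 and margins simultaneously in stage 2. Consumers choose in stage 3. By SPNE we mean a subgame perfect Nash equilibrium in pure strategies. We number the SPs in increasing order of risk, but a deviating SP may choose any risk in $[0,\bar\varepsilon]$.

## III. Privacy Risks in a Market with Many SPs

For an unbunched market, let $\psi$ be the probability density on $J$ with

$$\psi(\varepsilon)\ \propto\ g''(\varepsilon)^{2/3}\,f(g'(\varepsilon))^{\beta},\qquad \beta=\frac{2}{1+4\sqrt3}. \tag{2}$$

At a point outside $J$, we read $\psi$ at the nearest point of $J$.

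**Theorem 1.** *Let the market be unbunched. There are constants $C$ and $\omega\in(0,1)$ such that, for all large $m$, every SPNE satisfies*

$$\big|\,m(\varepsilon_{i+1}-\varepsilon_i)\psi(\varepsilon_i)-1\,\big|\le C\Big(\frac1m+\omega^{\min(i,m-i)}\Big),\qquad 1\le i<m .$$

*In particular, the distribution of advertised risks converges to $\psi$ along any sequence of equilibria with $m\to\infty$.*

Margins are transfers, so welfare depends only on how consumers are matched to risks. Let $L(x,\varepsilon)$ be the amount by which $x\varepsilon-g(\varepsilon)$ falls short of its maximum. Let $\mathcal L_m$ be the average loss in an SPNE, and $\mathcal L_m^*$ the least average loss attainable with $m$ risks.

**Corollary 1.** *Let the market be unbunched and put $W=(g'')^2\,f\circ g'$. Along any sequence of equilibria with $m\to\infty$,*

$$\frac{\mathcal L_m}{\mathcal L_m^*}\to\frac{\int_J W\psi^{-2}}{\big(\int_JW^{1/3}\big)^3}.$$

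*The limit equals $1$ if and only if $f$ is constant.*

Both proofs are in Appendix B. In the model of [1], Theorem 1 gives $\psi\propto(2F_E'+\varepsilon F_E'')^{2/3}$, which is also the planner's choice. For non-uniform types, $\beta<1/3$ means that competition places too few SPs where consumers are numerous.

## IV. Stability of a Market with Many SPs

### A. Consumers with Uniformly Distributed Types

**Theorem 2.** *Let $f\equiv1$, and suppose that $J$ is not a single point. For all large $m$, an SPNE exists if and only if the market is unbunched. In the parameters of [1], if $-t<\alpha<t+t\bar\varepsilon F_E'(\bar\varepsilon)$, the condition is*

$$0\le\alpha\le t\,\bar\varepsilon F_E'(\bar\varepsilon). \tag{3}$$

The proof is in Appendix C. When (3) fails, the first-order conditions draw three SPs into a tight cluster at the extreme risk. The next SP then gains by jumping into the cluster.

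### B. Consumers with Non-Uniformly Distributed Types

Let

$$R=\frac{\max f}{\min f},\qquad \zeta=\frac{14+3\sqrt3}{64},\qquad R^*=\zeta^{-1/(1-3\beta)}\approx141.3 .$$

**Theorem 3.** *Let the market be unbunched.*

*(i) If $R>R^*$, then for all large $m$ there is no SPNE.*

*(ii) If $f$ is log-concave, $\frac12\le f(0)/f(1)\le2$ and $R\le100$, then for all large $m$ there is an SPNE.*

The proof is in Appendix D. Under (2), profits are proportional to $f^{1-3\beta}$, so they are not equalized. An SP that moves midway between two distant rivals earns the fraction $\zeta$ of what each of them earned before. This move pays once $R>R^*$.

### C. Illustration of Results

For uniform risk tolerance, (3) reads $0\le\alpha\le t$: the net value of data must not exceed the consumers' valuation of privacy. The numerical example of [1] has $\alpha=0.65$ and $t\in[0.58,0.85]$. With these values and many identical SPs, an SPNE exists exactly when $t\ge0.65$.

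Next take the quadratic Hotelling game with normal consumers, truncated at $k$ standard deviations on each side. Here $R=e^{k^2/2}$. A large market has an SPNE if $k\le3$ and has none if $k\ge3.15$.

## V. Conclusions

With many identical SPs, a convex effective cost and consumers who disagree about privacy, the market of [1] is stable exactly when it is unbunched. Its range of offerings is then asymptotically optimal. Non-uniform types distort that range and can remove every pure equilibrium.

We have not estimated how large $m$ must be, proved uniqueness, or closed the gap between $100$ and $R^*$. Unequal SPs and non-convex $g$ also remain open. The latter case includes the truncated normal tolerances simulated in [1].

## Appendix A: The Second Stage

Throughout, $J$ has positive length. The letter $C$ denotes constants independent of $m$, and $A\asymp B$ means $B/C\le A\le CB$.

An SP is *active* if its share is positive, and *idle* otherwise. SPs with the same risk earn nothing, by the usual undercutting argument. A stage-2 equilibrium is *full* if all profits are positive. In that case $d_i=\varepsilon_{i+1}-\varepsilon_i>0$, and the threshold between $SP_i$ and $SP_{i+1}$ is

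$$b_i=g[\varepsilon_i,\varepsilon_{i+1}]+(P_{i+1}-P_i)/d_i,$$

where $g[\cdot]$ denotes divided differences. Write $d_i^+=d_i$, $d_i^-=d_{i-1}$, $b_i^+=b_i$, $b_i^-=b_{i-1}$ and $f_i^\pm=f(b_i^\pm)$. Terms that refer to a missing neighbour are omitted. The first-order condition is

$$n_i=P_i\sum_\pm f_i^\pm/d_i^\pm, \tag{4}$$

with $\ge$ in place of $=$ at the ceiling.

**Lemma 1.** *(a) If $f$ is log-concave, every stage-2 game has a pure equilibrium.*

*(b) Let $P$ solve (4) with positive shares, margins below the ceiling, and $\|f'/f\|_\infty P_i<d_i^\pm$. Then no other margin vector is an equilibrium. The solution extends to nearby risks as a $C^2$ function with the same properties.*

*Proof.* (a) This is the argument of [5]. Give zero margins to SPs that share a risk. The other profits are continuous, and log-concave in the SP's own margin by Prékopa's theorem. Kakutani's theorem gives an equilibrium. If the ceiling is infinite, first impose a large finite one. The highest active margin is bounded independently of it, either by the first-order condition or because an idle rival could undercut. By quasi-concavity the ceiling can then be removed.

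(b) Let $P'$ be an equilibrium. Setting the margins of idle SPs to zero preserves both equilibrium and shares, so assume this has been done. The active SPs are consecutive, since by strict convexity an idle SP between two active ones would attract consumers near their threshold.

Let $I_i$ and $I_i'$ be the intervals served under $P$ and $P'$. Define

$$\Psi_i(I,z)=\int_If-z\big(f(\sup I)/d_i^++f(\inf I)/d_i^-\big).$$

This function decreases in $z$. At $z=P_i$ it increases with $I$, and $\Psi_i(I_i,P_i)=0$.

If $P'-P$ has a positive maximum at $i$, then $I_i'\subseteq I_i$ and the neighbours of $SP_i$ are active. Thus $\Psi_i(I_i',P_i')<0$, and lowering $P_i'$ is profitable. If $P-P'$ has a positive maximum at $i$, then $I_i'\supseteq I_i$ and $\Psi_i(I_i',P_i')>0$. Raising $P_i'$ moves the endpoints at speeds at most $1/d_i^\pm$, so it is profitable. Hence $P'=P$. The Jacobian of (4) is strictly diagonally dominant, which gives the last claim. ∎

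Let $h$ be the length of the longest subinterval of $J$ with no SP in its interior. Call a profile of risks *$\Lambda$-regular* if it has a full equilibrium, all gaps lie in $[1/(\Lambda m),\Lambda/m]$, and $|\varepsilon_1-\varepsilon_L|,|\varepsilon_m-\varepsilon_R|\le\Lambda/m$. We say *regular* when $\Lambda$ is independent of $m$.

**Lemma 2.** *(a) In a full equilibrium, $\pi_i\le Cn_i^2\min d_i^\pm$, $P_i\le Ch$, and each risk is within $C\sqrt h$ of $J$. If the market is unbunched, then $P_i\le Ch^2$, $n_i\le Ch$, and each risk is within $Ch$ of $J$.*

*(b) In an SPNE every SP earns at least $h^3/C$. If the market is unbunched, the profile is regular.*

*Proof.* (a) By (4), $P_i\le Cn_i\min d_i^\pm$. We have

$$|\varepsilon-y(x)|^2/C\le L(x,\varepsilon)\le C|\varepsilon-y(x)|,$$

and the upper bound is quadratic for types that are not bunched. Every point of $J$ has an SP within $Ch$.

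The SP with the highest margin serves only consumers whose loss it minimizes. It is therefore within $Ch$ of their preferred risks, and has a neighbour within $Ch$. In an unbunched market its share is also at most $Ch$. This bounds all margins. A consumer's loss exceeds the least available loss by at most the highest margin, which gives the remaining claims.

(b) An SP can move to the middle of the longest empty interval. Rival margins are nonnegative, so a margin of order $h^2$ secures a share of order $h$. In an unbunched market, (a) then gives $d_i\asymp h$, and so $h\asymp1/m$. ∎

### The derivative of profit

Assume the conditions of Lemma 1(b). A dot denotes differentiation in $\varepsilon_i$, and $\langle X\rangle=X^+-X^-$. Put

$$l_j^\pm=1\mp(f'/f)(b_j^\pm)P_j/d_j^\pm,\qquad \kappa_i^\pm=g[\varepsilon_i,\varepsilon_i,\varepsilon_{i\pm1}].$$

Differentiating (4) gives $\sum_\pm f_j^\pm\big(\pm l_j^\pm\dot b_j^\pm-(P_j/d_j^\pm)^{\textstyle\cdot}\big)=0$. We eliminate unknowns from both ends towards $i$. Starting from $K_1^-=K_m^+=0$, define

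$$\rho_j^\pm=\frac{l_{j\pm1}^\mp}{1+l_{j\pm1}^\mp+K_{j\pm1}^\pm d_j^\pm/f_j^\pm},\qquad K_j^\pm=\frac{f_j^\pm}{d_j^\pm}\big(1+l_j^\pm(1-\rho_j^\pm)\big). \tag{5}$$

Thus $\rho_j^\pm$ is the rate at which $P_{j\pm1}$ responds to $P_j$. The elimination gives $\dot b_i^\pm=B^\pm\mp(1-\rho_i^\pm)\dot P_i/d_i^\pm$, where

$$B^\pm=(1-\rho_i^\pm)\Big(\kappa_i^\pm+\frac{P_{i\pm1}-P_i}{(d_i^\pm)^2}\Big)-\frac{\rho_i^\pm P_{i\pm1}}{l_{i\pm1}^\mp(d_i^\pm)^2}.$$

Substituting into the equation of $SP_i$ and into $\pi_i=P_in_i$ yields

$$\frac{\dot\pi_i}{P_i}=\langle fB\rangle+\frac{\sum_\pm f^\pm\rho^\pm/d^\pm}{K^++K^-}\,\big\langle f\,(lB-P_i/d^2)\big\rangle, \tag{6}$$

with all quantities taken at $i$. Let $\bar\rho$ be the mean of $\rho^\pm$ with weights $1/d^\pm$. For $f\equiv1$, (6) becomes

$$\frac{\dot\pi_i}{P_i}=\frac{2}{2-\bar\rho}\Big\langle B-\frac{\bar\rho P_i}{2d^2}\Big\rangle. \tag{7}$$

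### The flat market

Given a profile, its *flat market* has $g=\varepsilon^2$ and types of density $1$ on $[2\varepsilon_L,2\varepsilon_R]$. Its margins are defined by the system (4), which is now linear. All quantities from here to (13) are flat.

Equation (4) says that the two expressions

$$2e_i=\pm\big((2P_i-P_{i\pm1})/d_i^\pm-d_i^\pm\big)$$

agree, with $e_1=\varepsilon_1-\varepsilon_L$ and $e_m=\varepsilon_m-\varepsilon_R$. We call $e_i$ the *offset*. Solving for the margins gives

$$P_i=d_i^\pm\big(d_i^\pm\pm\tfrac43e_i\mp\tfrac23e_{i\pm1}\big), \tag{8}$$

$$\Delta_i:=d_{i-1}-d_i=\frac43e_i-\frac23\,\frac{d_{i-1}e_{i-1}+d_ie_{i+1}}{d_{i-1}+d_i}. \tag{9}$$

Recursion (5) becomes

$$1/\rho_i^\pm=2+(2-\rho_{i\pm1}^\pm)\,d_i^\pm/d_{i\pm1}^\pm,\qquad \rho_2^-=\rho_{m-1}^+=\tfrac12. \tag{10}$$

For equal gaps its fixed point is $\rho_*=2-\sqrt3$. Put $z_i^\pm=\mp d_i^\pm(\rho_i^\pm-\rho_*)$. When $i\pm1$ is not an end, subtracting $1/\rho_*=4-\rho_*$ from (10) gives

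$$z_i^\pm=\rho_*(1-2\rho_i^\pm)\,w_{i\pm1}^\pm,\qquad\text{where } w_j^\pm=\Delta_j+\frac{z_j^\pm}{2-\rho_j^\pm}. \tag{11}$$

Let $\gamma^\pm=3\rho^\pm+\bar\rho/2-1$. Substituting (8) into (7) gives $\dot\pi_i=-4P_i\Phi_i/(3(2-\bar\rho))$, where for $1<i<m$

$$\Phi_i=\sum_\pm\frac{\Gamma^\pm}{d_i^\pm},\qquad \Gamma^\pm=(1+\bar\rho)e_i-\gamma^\pm e_{i\pm1}-3z_i^\pm. \tag{12}$$

At the left end, with $\rho=\rho_1^+$,

$$\Phi_1=\big((1+\rho)e_1+(1-\tfrac72\rho)e_2\big)/d_1-\tfrac32(1-\tfrac52\rho). \tag{13}$$

When both markets appear together, hats mark the flat quantities. Let $\kappa_i=g''(\varepsilon_i)/2$, and let $f_i$ be the value of $f$ at a threshold of $SP_i$.

**Lemma 3.** *For regular profiles in an unbunched market,*

$$P_i=\kappa_i\hat P_i+O(d_i^3),\qquad \rho_i^\pm=\hat\rho_i^\pm+O(d_i),\qquad \partial_{\varepsilon_i}^k\pi_i=f_i\kappa_i^2\,\partial_{\varepsilon_i}^k\hat\pi_i+O(d_i^{4-k})$$

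*for $k=0,1,2$, with $d_m:=d_{m-1}$. Suppose also that $\frac12\le d_j/d_i\le2$ and $|e_j|\le d_j$ for $|j-i|\le\sqrt m$. Then the constants are independent of $\Lambda$ once $m$ is large enough in terms of $\Lambda$.*

*Proof.* Lemma 2 gives $P_j=O(h^2)$, so Lemma 1(b) applies. Freeze $\kappa_j$ and $f_j$ at the given profile and divide the $j$th equation (4) by $f_j\kappa_j$. Measure risks, shares and margins in units of $h$, $h$ and $h^2$. By Taylor's theorem, the result is the flat equation for the unknowns $P_j/\kappa_j$, plus a remainder that is $O(h)$ together with its first two derivatives.

In each row of the flat matrix, the off-diagonal entries sum in absolute value to half the diagonal entry. Its inverse therefore has entries $O(2^{-|j-k|})$, and the two solutions differ by $O(h)$. Differentiating once or twice gives systems with the same matrix, so the derivatives also differ by $O(h)$. The estimates for $\pi_i$ follow from (4). Recursion (5) differs from (10) by $O(h)$, and (10) contracts differences by the factor $\rho(1-2\rho)/(2-\rho_{i\pm1}^\pm)\le1/12$.

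Given these estimates, the $j$th remainder is bounded in terms of the gaps and offsets next to $j$. Indices more than $\sqrt m-2$ from $i$ contribute $O(2^{-\sqrt m})$. This proves the last claim. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

By Lemmas 1 and 2, an SPNE profile is regular and has $\dot\pi_i=0$ for $1<i<m$. We use only these two properties. Let $\eta_i=1/m+\omega^{\min(i,m-i)}$, where $\omega<1$ is close to $1$.

**Step 1: the maximum principle.** We show that $e_i=O(h\eta_i)$. In this step all quantities are flat. We know that $e_j=O(h)$, and Lemma 3 gives $\Phi_i=O(h)$.

Let $i$ maximize $|e_i|/(h\eta_i)$, and suppose that the maximum $Q$ is large. Then $4\le i\le m-3$. Assume $e_i=E>0$; the negative case follows by reversing signs. We have $|e_j|\le\omega^{-|j-i|}E$, and (9) gives $|\Delta_j|\le2\omega^{-|j-i|-1}E$.

By (11), $w_j^\pm=\Delta_j+\chi\,w_{j\pm1}^\pm$ with $0\le\chi\le\rho_*/2$. The terminal values $w_2^-$ and $w_{m-1}^+$ are $O(h)$. Hence

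$$w_{i\pm1}^\pm\le\tfrac43e_{i\pm1}+E\,\omega^{-2}\Big(\frac23+2\sum_{k\ge1}\Big(\frac{\rho_*}{2\omega}\Big)^k\Big)+O(E/Q).$$

At $\omega=1$ the coefficient of $E$ is below $0.98$. So $w_{i\pm1}^\pm\le\frac43e_{i\pm1}+E$ when $\omega$ is close to $1$ and $Q$ is large.

Write $s=e_{i\pm1}/E$ and $\rho=\rho_i^\pm\in(0,\frac12]$. By (11) and (12),

$$\Gamma^\pm/E\ge1+\bar\rho-(3\rho+\bar\rho/2-1)s-\rho_*(1-2\rho)(4s+3).$$

The right side is affine in $s$, with bounded slope. Its values at $s=1$ and $s=-1$ are

$$(2-7\rho_*)+(14\rho_*-3)\rho+\bar\rho/2\qquad\text{and}\qquad \rho_*+(3-2\rho_*)\rho+3\bar\rho/2 .$$

Both exceed $0.12$. Since $|s|\le1/\omega$, we can fix $\omega$ so that $\Gamma^\pm\ge E/10$. Then $E/(Ch)\le\Phi_i=O(h)$. Thus $E=O(h^2)$ and $Q$ is bounded, as claimed.

Put $\delta_i=\log(d_i/d_{i-1})$. By (8)–(11) and Lemma 3, the true market satisfies

$$\delta_i=O(\eta_i),\qquad \rho_i^\pm=\rho_*+O(\eta_i),\qquad P_i=\kappa_id_i^2(1+O(\eta_i)). \tag{14}$$

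**Step 2: expansion.** Equalities in this step hold up to $O(\eta_i^2)$. Normalize $f$, $\kappa$ and $d$ by their values at $SP_i$, and let $\tau=\frac12\langle\log f\rangle$. By (4), $l_i^\pm=1\mp\tau$ and $l_{i\pm1}^\mp=1\pm\tau$.

To leading order $B^\pm$ equals $1-2\rho_*$. Therefore

$$\langle fB\rangle=\langle B\rangle+2\tau(1-2\rho_*),\qquad \langle flB\rangle=\langle B\rangle,\qquad \langle fP_i/d^2\rangle=2\tau-2\delta_i,$$

$$\langle B\rangle=(1-\rho_*)\langle\log\kappa\rangle+(1-2\rho_*)\log\frac{P_{i+1}}{P_{i-1}}+2\rho_*(\delta_i+\tau)-2\langle\rho\rangle .$$

The fraction in (6) is $\rho_*/(2-\rho_*)+O(\eta_i)$. Using $(2-\rho_*)(1-2\rho_*)=3\rho_*$, the condition $\dot\pi_i=0$ becomes

$$3\rho_*\delta_i-2\langle\rho\rangle+(1-2\rho_*)\log\frac{P_{i+1}}{P_{i-1}}+(1-\rho_*)\langle\log\kappa\rangle+2\rho_*\langle\log f\rangle=0. \tag{15}$$

Here $\langle\log\kappa\rangle=\frac23\log(\kappa_{i+1}/\kappa_i)$. In the expansion of (5) the terms in $\tau$ cancel, leaving

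$$\rho_i^\pm-\rho_*=\rho_*^2\big(\pm\sqrt3\,\delta_{i\pm1}+\rho_{i\pm1}^\pm-\rho_*\big). \tag{16}$$

**Step 3: summation.** Sum over the indices between $j$ and $\lfloor m/2\rfloor$. The accumulated errors and the end terms are $O(\eta_j)$. Let $\mathcal D X$ denote the change in $\log X$ over this range.

Since $\sqrt3\rho_*^2/(1-\rho_*^2)=\rho_*/2$, (16) gives $\sum\langle\rho\rangle=\rho_*\mathcal Dd+O(\eta_j)$. By (14), $\sum\log(P_{i+1}/P_{i-1})=2\mathcal D\kappa+4\mathcal Dd+O(\eta_j)$. So (15) sums to

$$(4-7\rho_*)\big(\mathcal Dd+\tfrac23\mathcal D\kappa\big)+2\rho_*\mathcal Df=O(\eta_j).$$

Now $2\rho_*/(4-7\rho_*)=\beta$. Hence $d_j\psi(\varepsilon_j)=A(1+O(\eta_j))$, with $A$ independent of $j$. Summing over $j$ gives $mA=1+O(1/m)$, which proves Theorem 1. ∎

We record a consequence. By (4) and (14),

$$\pi_i=\Pi(\varepsilon_i)(1+O(\eta_i)),\qquad \Pi=\frac{W}{2m^3\psi^3}\ \propto\ (f\circ g')^{1-3\beta}. \tag{17}$$

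*Proof of Corollary 1.* By (14), $y(b_i)$ is within $O(h\eta_i)$ of the midpoint of the $i$th gap. Preferred risks have density $g''\,f\circ g'$, and $L\sim\frac12g''\,(\varepsilon-y)^2$. Hence $24m^2\mathcal L_m\to\int W\psi^{-2}$.

The same computation for SPs spaced with density proportional to $W^{1/3}$ gives the value $(\int W^{1/3})^3$, as in [13]. For the matching lower bound, cut $J$ into short intervals. On an interval of length $a$ containing $k$ SPs, the squared distance to the nearest SP integrates to at least $a^3/(12(k+2)^2)$. Sum with weights $W/2$, apply Hölder's inequality, and refine the partition.

Equality in $(\int W^{1/3})^3\le\int W\psi^{-2}$ requires $\psi\propto W^{1/3}$. Since $\beta\ne1/3$, this holds exactly when $f$ is constant. ∎

## Appendix C: Proof of Theorem 2

Existence in an unbunched market is the case $R=1$ of Theorem 3(ii). Condition (3) follows from $g'=F_E+\varepsilon F_E'-\alpha/t$.

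For non-existence, the reflection $(x,\varepsilon)\mapsto(1-x,\bar\varepsilon-\varepsilon)$ lets us assume that $\mu:=1-g'(\bar\varepsilon)\in(0,1)$. Suppose there are SPNE with $m\to\infty$. Some gap is $O(1/m)$, so Lemma 2 gives $h\to0$. All gaps and margins therefore tend to zero, $\varepsilon_m\to\bar\varepsilon$, and Lemma 1(b) applies.

Equation (4) gives

$$2n_j=n_j^0+P_{j-1}/d_{j-1}+P_{j+1}/d_j, \tag{18}$$

where $n_j^0$ is the share formula evaluated at zero margins. Here $n_1^0=O(1)$, $n_m^0\ge\mu$, and $0<n_j^0=o(1)$ otherwise. Thus $P_m/d_{m-1}=n_m\ge\mu/2$ and $n_{m-1}\ge\mu/4$.

Write $\nu_j=\rho_j^-\le\frac12$. Elimination from the left gives

$$P_{j-1}=\nu_j(P_j+d_{j-1}s_j),\qquad s_2=n_1^0,\qquad s_{j+1}=n_j^0+\nu_js_j .$$

So $s_j=o(1)$ for $j\ge m-3$. By (7), the condition $\dot\pi_j=0$ reads

$$\frac{(1-2\rho_j^+)P_{j+1}-(1-\rho_j^++\bar\rho/2)P_j}{d_j^2}+\frac{\big(1+\bar\rho+(1-2\nu_j)^2\big)P_j}{2d_{j-1}^2}=\frac{\nu_j(1-2\nu_j)s_j}{d_{j-1}}+O(1). \tag{19}$$

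Put $d=d_{m-2}$, $d'=d_{m-1}$, $\xi=d/d_{m-3}$ and $\xi_0=\min(1,\xi)$. Note that $d=o(\xi_0)$.

**The condition for $SP_{m-1}$.** Here $\rho^+=\frac12$, and (10) gives $0\le1-2\nu_{m-1}\le\xi_0$. Multiplying (19) by $2d$ gives

$$(1+\bar\rho)\,n_{m-1}\,(d/d'-1)=(1-2\nu_{m-1})^2P_{m-1}/d+o(\xi_0).$$

Hence $-o(\xi_0)\le d/d'-1\le2\xi_0$. In particular $d\asymp d'$, and (18) gives $n_{m-2}\asymp1$. For $\rho:=\rho_{m-2}^+=1/(2+\frac32d/d')$ we obtain $-o(\xi_0)\le1-\frac72\rho\le\xi_0$.

**The condition for $SP_{m-2}$.** Let $\nu=\nu_{m-2}$ and $X=P_{m-2}/d=n_{m-2}/(1+\xi)$. Then $P_{m-1}/d=(2+(2-\nu)\xi)X-s_{m-1}$. Multiplying (19) by $d$ gives

$$(1-2\rho)s_{m-1}=X\Big\{1-\tfrac72\rho+(1-2\rho)(2-\nu)\xi-\tfrac12(\bar\rho-\rho)+\tfrac12\big(1+\bar\rho+(1-2\nu)^2\big)\xi^2\Big\}+o(\xi).$$

We have $\bar\rho-\rho=(\nu-\rho)\xi/(1+\xi)\le\frac12(1-2\rho)\xi$ and $1-2\rho\ge\frac37-o(1)$. The expression in braces therefore lies between $\frac12\xi(1+\xi)$ and $C\xi(1+\xi)$. It follows that $\xi\asymp s_{m-1}=o(1)$.

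**A profitable deviation.** We now have $P_{m-3}\le P_{m-2}+d_{m-3}s_{m-1}=O(d)$. Also, (18) gives $2n_{m-3}\le\frac12n_{m-3}+\xi X+o(1)$. Hence $\pi_{m-3}=o(d')$.

Let $SP_{m-3}$ move to the midpoint $z$ of the last gap. In any equilibrium that follows, it and $SP_m$ are active, and the first-order condition of $SP_m$ gives $P_m\ge\mu d'/4$. With margin $\mu d'/16$, the deviator would win every type in $[g'(z)+\mu/8,\ g'(z)+3\mu/8]$. It therefore earns at least $\mu^2d'/64$. This contradicts $\pi_{m-3}=o(d')$. ∎

## Appendix D: Proof of Theorem 3

### Profit after a move

In the flat market define

$$S_1^-=2e_1,\qquad S_m^+=-2e_m,\qquad S_j^\pm=d_j^\pm+\rho_j^\pm(d_j^\pm+S_{j\pm1}^\pm).$$

Elimination in (4) gives $\pm2e_j=K_j^\pm P_j-S_j^\pm$. Adding the two identities yields

$$\hat\pi_i=\frac{d^-d^+}{D}\,\frac{N^2}{(2-\bar\rho)^2},\qquad N=S_i^-+S_i^+,\quad D=d^-+d^+ . \tag{20}$$

For $i=1$ the first factor is $d^+$. The coefficients $K_{i\pm1}^\pm$ and $S_{i\pm1}^\pm$ of the neighbours do not depend on $\varepsilon_i$.

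### Proof of part (i)

On a lattice with unit gaps, $K=S=\sqrt3$ and $\hat\pi=2$. An additional SP at the midpoint of a gap has $N/(2-\bar\rho)=(1+3\sqrt3)/4$. By (20) it earns $2\zeta$.

If $R>R^*$, there are interior points $z_1,z_2$ of $J$ with $\zeta\Pi(z_2)>\Pi(z_1)$. In a supposed SPNE, move the SP nearest $z_1$ to the midpoint of a gap at $z_2$. By Theorem 1, the rescaled profile near $z_2$ converges to the lattice with one extra SP.

SPs at the ends of the market may become idle after this move. The proof of Lemma 2 still bounds the active margins by $Ch^2$. The proof of Lemma 3 then shows that the equations at the ends have an exponentially small effect near $z_2$.

So the deviator earns $(\zeta+o(1))\Pi(z_2)$. By (17), this exceeds its equilibrium profit. ∎

### Proof of part (ii)

By Lemma 1(a), it suffices to find a profile from which no change of risk is profitable. We first construct a profile with $\dot\pi_j=0$ for all $j$.

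**Step 1: a fixed point.** Take as variables the ratios $d_j/d_{j-1}\in[\frac23,\frac32]$ and *trial* offsets $e_j$. For $j\le4$, restrict $e_j/d_1$ to the interval in Table I. Use the mirror image, with opposite signs, at the right end. For all other $j$ require

$$|e_j|\le\sigma_j:=0.32\,(2^{-j}d_1+2^{j-m-1}d_{m-1})+Md_{j-1}d_j,$$

where $M$ is a large constant. Record each $e_j$ by its relative position $s_j\in[0,1]$ in its interval. The ratios, $s_1$ and $s_m$ determine a profile in the interior of $J$. Its stage-2 equilibrium is full.

Let $\Delta_j^\circ$ be the right side of (9) at the trial offsets. Map each ratio to $1-\Delta_j^\circ/d_{j-1}$ and each $s_j$ to $s_j+\dot\pi_j$, projecting back onto the allowed intervals.

If the ratios are fixed by this map, then $|\Delta_j|\le|\Delta_j^\circ|$. This gives

$$|\log(d_j/d_{j-1})|\le C\big((3/4)^{\min(j,m-j)}+Md_j\big).$$

The sum over $j$ is bounded, so the profile is $\Lambda$-regular with $\Lambda$ depending only on $M$ and the market. For large $m$, $\dot\pi_j$ is continuous on the closed set of $\Lambda$-regular profiles. Extend it continuously to the whole domain. Brouwer's theorem now gives a fixed point.

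At this point the bounds on the offsets give $|\Delta_j^\circ|<0.3\,d_{j-1}$ for large $m$. No ratio is projected, and (9) holds. Since (9) is diagonally dominant in the offsets, the trial offsets are the actual flat offsets.

**Step 2: no offset is at an endpoint.** All quantities below are flat unless stated otherwise. Table I uses units with $d_1=1$. Its gap columns follow by substituting repeatedly in (9), and its last two columns follow from (10). For $j=3,4$ the weight of $e_{j-1}$ in the average in (9) lies in $[0.484,0.5]$. Derived intervals are rounded outwards.

*Table I: Ranges near the left end.*

| $j$ | $e_j$ | $\Delta_j$ | $d_j$ | $d_{j-1}/d_j$ | $\rho_j^-$ | $\rho_j^+$ |
|---|---|---|---|---|---|---|
| 1 | [.445, .465] | | 1 | | | [.2328, .2379] |
| 2 | [.308, .321] | [.218, .246] | [.754, .782] | $1/d_2$ | .5 | [.2699, .2761] |
| 3 | [.046, .062] | [−.048, −.013] | [.767, .830] | [.940, .984] | [.3151, .3194] | [.2682, .2743] |
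| 4 | [−.010, .005] | [−.038, −.004] | [.771, .868] | [.952, .996] | [.2636, .2697] | [.2646, .2709] |
| 5 | $[-\sigma_5,\sigma_5]$ | [−.017, .019] | [.752, .885] | [.978, 1.026] | [.26, .275] | [.2659, .2700] |

Between this block and its mirror image, adjacent gaps have ratios in $[0.985,1.015]$. Also $\rho_j^\pm\in[0.26,0.275]$ for $4\le j\le m-3$.

We show that $\Phi_j>0$ when $e_j$ is at its upper endpoint and $\Phi_j<0$ when it is at its lower endpoint. By (12) and (13), $\Phi_j$ has the sign of $e_j-T_j$, where

$$T_1=\frac{1.5-e_2-(3.75-3.5e_2)\rho_1^+}{1+\rho_1^+},\qquad T_j=\frac{\theta\gamma^-e_{j-1}+(1-\theta)\gamma^+e_{j+1}+3H(\rho_j^--\rho_j^+)}{1+\bar\rho}.$$

Here $\theta=d_j/(d_{j-1}+d_j)$ and $H=(1/d_{j-1}+1/d_j)^{-1}$.

*Case $j=1$.* $T_1$ decreases in both of its variables and lies in $[0.447,0.463]$.

*Case $j=2$.* We have $\bar\rho\in[0.368,0.375]$ and $|\gamma^+e_3|\le0.001$, and

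$$T_2=\frac{\theta e_1}{2}+\frac{3\theta(\frac12-\rho_2^+)+(1-\theta)\gamma^+e_3}{1+\bar\rho}.$$

If $e_2=0.321$, then (9) gives $d_2\le0.766$, so $T_2\le0.3207$. If $e_2=0.308$, then $d_2\ge0.770$, so $T_2\ge0.3085$.

*Case $j=3$.* We have $\bar\rho\in[0.2917,0.2976]$. The three terms of the numerator lie in $[0.0141,0.0178]$, $[-0.0002,0.0003]$ and $[0.0465,0.0619]$. So $T_3\in[0.0465,0.06194]$.

*Case $j=4$.* We have $\bar\rho\ge0.2636$. The three terms lie in $[-0.0025,-0.0012]$, $[-0.0004,0.0004]$ and $[-0.0093,0.0065]$. So $T_4\in[-0.0097,0.0046]$.

In these four cases $\Phi_j$ has the required sign and is bounded away from zero. The right end is symmetric.

*Case $5\le j\le m-4$.* Extend the formula for $\sigma$ to the indices $4$ and $m-3$. Adjacent values of $\sigma$ differ by a factor of at most $2$, and $\sigma_{j-1}+\sigma_{j+1}\le2.5\sigma_j$. Moreover

$$\theta\in[0.49,0.51],\qquad |\gamma^\pm|\le0.09,\qquad 3\rho_*(1-2\rho^\pm)\le0.386,\qquad \chi\le0.074,$$

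with $\chi$ as in Appendix B. Equation (9) gives $|\Delta_j|\le2.2\sigma_j$, and Table I gives $|w_4^-|\le0.041d_1$. By induction from each end, $|w_j^\pm|\le2.6\sigma_j$.

Suppose $e_j=\sigma_j$. This value enters $\Delta_{j\pm1}$ with a negative sign, which improves the bound to $w_{j\pm1}^\pm\le2.6\sigma_{j\pm1}-0.6\sigma_j$. For $w_4^-$ and its mirror image the improved bound holds directly. Hence $\Gamma^\pm\ge1.49\sigma_j-1.1\sigma_{j\pm1}$, and

$$\Phi_j\ge0.08\,\sigma_j/H\ge0.08\,Md_j .$$

The lower endpoint is symmetric.

The last statement of Lemma 3 applies to our profile. So in the true market, $\dot\pi_j$ is a positive multiple of $-\Phi_j+O(d_j)$, with a constant independent of $M$. Choose $M$ large and then $m$ large. At an upper endpoint we would have $\dot\pi_j<0$, and at a lower endpoint $\dot\pi_j>0$. Neither is possible at a fixed point. Thus $\dot\pi_j=0$ for all $j$, and Appendix B applies, including (17).

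**Step 3: profits near an end.** Rescale by $d_1$ and let $m\to\infty$ along a subsequence. The left end converges to a flat profile on a half-line. It satisfies Table I, with $|e_j|\le0.32\cdot2^{-j}$ for $j\ge5$ and $d_j\in[0.73,0.91]$ for $j\ge2$.

By (8), $P_j-P_{j+1}=\frac23d_j(e_j+e_{j+1})$. This gives

$$P_2\in[0.868,0.9],\qquad P_3\in[0.6683,0.723],\qquad P_4\in[0.631,0.705].$$

The total variation of $P_j$ beyond $j=4$ is at most $0.031$, so $P_j\in[0.6,0.736]$ for $j\ge4$. The identity $d_j^2=\frac12(P_j+P_{j+1})-d_j(e_j-e_{j+1})$, with Table I, then gives $d_j\le0.87$ for $j\ge2$.

For $j\ge2$, (8) gives $n_j=D+\frac23(e_{j-1}-e_{j+1})\ge D-0.01$, and (4) gives $n_j\ge4P_j/D$. Hence $n_j\ge2\sqrt{P_j}-0.005$ and $\hat\pi_j\ge1.993P_j^{3/2}$. The limit $\hat\pi_\infty=2P_\infty^{3/2}\ge0.929$ corresponds to $\Pi(\varepsilon_L)$. Using $P_j/P_\infty\ge0.6/0.631$, and computing the first three profits from (4) and (8), we get

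$$\hat\pi_1,\hat\pi_2\ge1.7,\qquad \hat\pi_3\ge1.1,\qquad \hat\pi_j\ge0.92\max(1,\hat\pi_\infty)\ \text{ for all } j. \tag{21}$$

**Step 4: reduction to the limit.** Suppose that profitable deviations exist for arbitrarily large $m$. After such a deviation the equilibrium is full. By Lemma 2(a), the new risk is within $Ch$ of $J$ and at least $h/C$ from every rival. So Lemma 3 applies.

Rescale around the new risk and pass to a subsequence. The original profile converges to the unit lattice or, up to reflection, to a half-line profile of Step 3. The deviator's old position either stays at a finite distance or recedes to infinity. In the latter case we call the move *far*, and the vacated position has no effect on the limit.

**Step 5: moves that pass no rival.** Consider one side of the deviator, with gap $d$, neighbour coefficients $K$ and $S$, and $\rho=1/(2+Kd)$. Differentiation in $d$, with $x^2/(2+x)^3\le2/27$ for $x\ge0$, gives

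$$\big(\rho(d+S)\big)''\le\frac{4S}{27d^2},\qquad \Big(\frac{(D-d)\rho}{D}\Big)''\le\frac1{4d^2},\qquad -\frac1{2d}\le\Big(\frac{(D-d)\rho}{D}\Big)'\le0 .$$

The two sides contribute to $\bar\rho'$ with opposite signs, and $2-\bar\rho\ge\frac32$. So (20) gives

$$(\log\hat\pi)''\le-\Big(1-\frac13-\frac29-\frac{8\max S}{27N}\Big)\sum_\pm(d^\pm)^{-2}. \tag{22}$$

This is negative when $\max S<\frac32N$.

To bound $S$, note that $KS\ge(2-\rho)(1+\rho)\ge2$ at an SP that is not at an end. Hence

$$S_j^\pm\le d_j^\pm+\tfrac12S_{j\pm1}^\pm, \tag{23}$$

with $\frac32d_j^\pm$ in place of $d_j^\pm$ when $j\pm1$ is an end. On the half-line this gives

$$S_1^-\le0.93,\quad S_2^-\le1.965,\quad S_j^-\le1.765\ \ (j\ge3),\qquad S_1^+\le1.87,\quad S_j^+\le1.74\ \ (j\ge2).$$

Using $\rho_2^+\le0.2761$ improves one of these to $S_2^+\le1.49$. Since $N\ge D\ge1.46$, the profit of every SP other than $SP_1$ is strictly log-concave between its neighbours. The same holds on the lattice.

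For $SP_1$ at distance $d\le2$ from $SP_2$, we have $N\ge0.89$. The second derivative of $-2\log(2-\rho)$ is at most $0.22/d^2$, and that of $2\log N$ is at most $0.5/d^2$. So its profit is also strictly log-concave. For $d\ge2$ it decreases while $N>0$, because $N'\le-1$ and $N<4$.

In each case the original position is the unique maximizer of the limiting profit. The profitable deviations must therefore converge to it. Near that position the true profit is strictly log-concave by Lemma 3, and $\dot\pi_i=0$. This is a contradiction.

**Step 6: moves that pass a rival.** By (20), a deviator between two rivals earns at most $DN^2/9$.

On the lattice, a move that is not far has $N\le3.5$ by (23). It earns less than $1.37$, against a current profit of $2$. A far move has $S=\sqrt3$ and $N\ge2$. By (22) and symmetry the best position is the midpoint, where the deviator earns $2\zeta$.

On the half-line there are three kinds of target. In each, the coefficients $S$ are computed with the deviator $SP_i$ removed.

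- *At distance $d$ to the left of $SP_1$.* Here $0\le N\le0.93+S_1^+/2-d$, so $\hat\pi\le\frac{16}{243}(0.93+S_1^+/2)^3$. After any removal, $S_1^+\le2.66$.
- *Between $SP_1$ and $SP_2$.* Here $N\le1.465+(d^-+S_2^+)/2$, and maximizing over $d^-$ gives $\hat\pi\le(1.735+S_2^+/2)^2/9$. By (23), $S_2^+\le2.61$ if $i=3$ and $S_2^+\le2.09$ if $i\ge4$.
- *In a later gap.* Here $\hat\pi\le0.87N^2/9$. By (23), $N\le2.64$ for a far move, $N\le3.075$ if $i\ge3$, and $N\le3.51$ if $i\le2$.

*Table II: Upper bounds on the deviator's profit.*

| Target | far move | $i\ge4$ | $i=3$ | $i\le2$ |
|---|---|---|---|---|
| left of $SP_1$ | .43 | .77 | .77 | .77 |
| between $SP_1$ and $SP_2$ | .69 | .86 | 1.03 | see Step 5 |
| later gap | .68 | .915 | .915 | 1.2 |
| *current profit is at least* | | .92 | 1.1 | 1.7 |

Only far moves remain. By (17) and (21), the deviator currently earns at least $(0.92-o(1))\min\Pi$. Up to a factor $1+o(1)$, a far move into the lattice earns at most

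$$\zeta\,100^{1-3\beta}\min\Pi<0.9193\min\Pi .$$

A log-concave $f$ attains its minimum at an end, so both end values are at most $2\min f$. Up to the same factor, a far move into a half-line profile therefore earns at most

$$\frac{0.69}{0.929}\,2^{1-3\beta}\min\Pi<0.88\min\Pi .$$

Neither move is profitable, which completes the proof. ∎

## References

[1] C. Huang and L. Sankar, "Market segmentation for privacy differentiated 'free' services," arXiv:1611.05380, 2016.

[2] H. Cremer and J.-F. Thisse, "Location models of horizontal differentiation: A special case of vertical differentiation models," *Journal of Industrial Economics*, vol. 39, 1991.

[3] C. d'Aspremont, J. J. Gabszewicz, and J.-F. Thisse, "On Hotelling's 'Stability in competition'," *Econometrica*, vol. 47, 1979.

[4] S. P. Anderson, J. K. Goeree, and R. Ramer, "Location, location, location," *Journal of Economic Theory*, vol. 77, 1997.

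[5] A. Caplin and B. Nalebuff, "Aggregation and imperfect competition: On the existence of equilibrium," *Econometrica*, vol. 59, 1991.

[6] N. Economides, "Symmetric equilibrium existence and optimality in differentiated product markets," *Journal of Economic Theory*, vol. 47, 1989.

[7] J. Vogel, "Spatial competition with heterogeneous firms," *Journal of Political Economy*, vol. 116, 2008.

[8] S. Brenner, "Hotelling games with three, four, and more players," *Journal of Regional Science*, vol. 45, 2005.

[9] G. Montes-Rojas, "Spatial competition and the location of firms with non-uniformly distributed costumers," 2015, as described in [12].

[10] M. J. Osborne and C. Pitchik, "The nature of equilibrium in a location model," *International Economic Review*, vol. 27, 1986.

[11] R. Frongillo, M. Hsu, M. Monroe, and A. Thilagar, "Equilibria in large position-optimization games," arXiv:2602.15225, 2026.

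[12] G. Fournier, "General distribution of consumers in pure Hotelling games," arXiv:1602.04851, 2016.

[13] P. F. Panter and W. Dite, "Quantization distortion in pulse-count modulation with nonuniform spacing of levels," *Proceedings of the IRE*, vol. 39, 1951.
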